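# Unbiased Floating Point Communication Can Make Federated Linear Regression Exponentially Slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** FP8FedAvg-UQ sends stochastically rounded floating point models in both directions and restarts training from the rounded broadcast. We show that this restart can cost exponentially many rounds. Consider linear regression with $d$ standard Gaussian features and $P$ new clients per round, each with $n$ samples, where $nP\le d$. Fix the exponent bias, use $m\ge2$ mantissa bits, and put $R=4^{-m}d/(nP)$. For one local step, a noiseless zero target and an unlimited exponent range, we bound the best mean-square rate over constant step sizes from both sides. Up to absolute constants, the slowdown relative to full precision is $e^{\Theta(R)}$ if $R\le c\log(2P)$, and it jumps to $e^{\Theta(RP)}$ if $R\ge C\log(2P)$. For large $R$ we also prove a lower bound of order $\min\{\frac d{nP}e^{c\sqrt R},e^{nP/2}\}$ rounds for any number of local SGD steps, any step sizes and any target, from a mean-zero random initialization.

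## 1 Introduction

Sending a model in 8-bit floating point (FP8) makes a round of federated learning four times cheaper than sending it in FP32. Whether training as a whole becomes cheaper depends on how many extra rounds the rounding causes.

Wang, Berg, Acar and Zhou [1] proposed FP8FedAvg-UQ. Clients perform quantization-aware training (QAT), and the model is rounded stochastically on the uplink and again on the downlink. For smooth convex losses with gradients bounded by $G$, they prove convergence at rate $T^{-1/2}$ to an error floor of order $S\sqrt d\,G$. Here $S$ bounds the grid spacing throughout training.

Two improvements look plausible. A floating point grid becomes finer near zero, so one may hope to replace $S$ by the spacing near the optimum. The rounding is also unbiased, so one may hope that each additional client reduces its cost.

We test both on linear regression with Gaussian features. The global objective has condition number one. With a zero target, the optimum is exactly representable and all noise vanishes there. Even in this case, both hopes fail once the dimension is large. Our contributions, with $R=4^{-m}d/(nP)$ and under the assumptions of Section 3, are as follows:

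1. For one local step, a constant step size and a zero target, we prove upper and lower bounds that match up to constants in the exponent. When $R\ge C\log(2P)$, every step size diverges in mean square unless it is exponentially small in $4^{-m}d/n$, and a step size of that order converges. This exponent does not depend on $P$. It drops by a factor $P$ when $R\le c\log(2P)$.
2. For large $R$ we prove a lower bound for any target and any local training whose updates lie in the span of the round's data. The slowdown is at least of order $e^{c\sqrt R}$, up to a horizon of order $e^{nP/2}$ rounds.
3. We trace the slowdown to the restart. For the zero target, a standard scheme with messages of the same size retains the full-precision rate up to a constant.

## 2 Related Work

### 2.1 Federated Learning with Quantized Models

Khaled and Richtárik [2] and Chraibi et al. [3] analyze gradient methods with unbiasedly compressed iterates. They obtain linear convergence to a neighborhood when the relative compression variance is small compared with the progress of one step. In our setting this corresponds to $R\le c$, and that part of our upper bound follows from the same reasoning. These analyses do not say what happens for larger $R$.

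Dorfman et al. [4] give a non-quadratic example in which compressing the weights biases the limit. Transmitting updates instead of models [5] and preserving the server model [6] are established remedies, which we use in Remark 3.

### 2.2 Stochastic Rounding in Low-Precision Training

Li et al. [7] observed that rounding a small update of a grid point has variance linear in the step size. This observation underlies both [1] and our proofs. Lower bounds on the resulting accuracy are known for uniform grids [8, 12] and for a one-dimensional quadratic [11]. Upper bounds for floating point grids appear in [9, 10].

Two recent works are close to our setting. Wang and Mahoney [13] derive scaling laws for SGD with stochastic rounding. The paper [14] bounds hitting times of rounded gradient descent for quadratics on fixed-point grids.

Our results concern the stability and rate of an iteration that has no error floor. To our knowledge, neither the exponential law nor its jump in the number of clients has appeared before. The potential $|x|^{1+p}$ with small $p$, used in Appendix B, is borrowed from mirror descent [15].

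## 3 Setting

### 3.1 Preliminaries

We use normalized norms and inner products on $\mathbb R^d$:
$$\|x\|_r=\Big(\frac1d\sum_i|x_i|^r\Big)^{1/r},\qquad \langle x,y\rangle=\frac1d\sum_ix_iy_i .$$
Thus $\|x\|_r$ is nondecreasing in $r$. The letters $c$ and $C$ denote small and large positive absolute constants, which may change from line to line.

Each round uses $P$ new clients. Client $k$ holds a matrix $A_k\in\mathbb R^{n\times d}$ of independent standard Gaussian entries, independent of the past and of the other clients. We write $N=nP$ and assume $N\le d$. The local and global losses are
$$F_k(w)=\frac1{2n}\sum_{j=1}^n\big(A_k(w-w_*)\big)_j^2,\qquad F(w)=\mathbb E F_k(w)=\frac d2\|w-w_*\|_2^2 .$$

### 3.2 Floating Point Representation

Let $m\ge2$, $\epsilon=2^{-m}$ and
$$\mathbb F=\{0\}\cup\{\pm2^{e}(1+j\epsilon):e\in\mathbb Z,\ 0\le j<2^m\}.$$
As in the analysis of [1], the grid is fixed and nothing is clipped. Rescaling by a power of two preserves $\mathbb F$.

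The map $Q_{\rm det}$ rounds to a nearest point of $\mathbb F$. The map $Q_{\rm rand}$ rounds to one of the two adjacent points, with the probabilities that make it unbiased. Both act coordinatewise, and all rounding decisions are independent.

### 3.3 Overall Algorithm

In round $t$ of FP8FedAvg-UQ, all clients receive the same broadcast $x_t\in\mathbb F^d$. Client $k$ sets $v_1^k=x_t$ and takes $U$ local steps. The server then averages the rounded results and rounds again:
$$v^k_{u+1}=v^k_u-\eta\nabla F_k(Q_{\rm det}(v^k_u)),\qquad w_{t+1}=\frac1P\sum_kQ_{\rm rand}(v^k_{U+1}),\qquad x_{t+1}=Q_{\rm rand}(w_{t+1}).$$
We measure the dimension and the step size by
$$R=\frac{\epsilon^2d}{N},\qquad \gamma=\frac{\eta d}{N}.$$

For $w_*=0$, a method has *time constant* $T$ if $\mathbb E\|x_t\|_2^2=O(e^{-t/T})$ from every initial model. Without rounding and with $U=1$, the best time constant is $\Theta(d/N)$, by (3) below.

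## 4 Convergence Analysis and Lower Bounds

We state the results here and prove them in the Appendix.

**Theorem 4.1 (Best rate with one local step).** *Let $w_*=0$ and $U=1$. Let $T_*$ be the infimum of the time constants of FP8FedAvg-UQ over all constant step sizes.*

*(a) If $R\le c\log(2P)$, then*
$$c\,\frac dN\,e^{cR}\le T_*\le C\,\frac dN\,e^{CR}.$$

*(b) If $R\ge C\log(2P)$, then*
$$\frac dN\,e^{cRP}\le T_*\le \frac dN\,e^{CRP}.$$
*In case (b), every step size with $\gamma\ge e^{-cRP}$ makes $\mathbb E\|x_t\|_2^2$ grow exponentially from every $x_1\ne0$.*

The second theorem allows general local training. Let $A\in\mathbb R^{N\times d}$ stack the features of the current round. A *span method* is any process $x_t\in\mathbb F^d$ with finite second moments for which
$$\mathbb E[x_{t+1}-x_t\mid\text{past},A]\ \text{ lies in the row span of }A .$$
FP8FedAvg-UQ is a span method for every $U$ and every step size schedule. The definition also allows minibatches, local momentum, a server learning rate, arbitrary labels and any loss of a linear predictor. It allows any unbiased rounding to a subset of $\mathbb F$, such as E4M3 with a power-of-two scale that avoids clipping.

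**Theorem 4.2 (Arbitrary local training).** *Let $R\ge C$ and $N\ge4$, and put*
$$T_1=c\min\Big\{\frac dN\,e^{c\sqrt R},\ e^{N/2}\Big\}.$$
*For every span method, every $w_*\in\mathbb R^d$ and every initialization with $\mathbb Ex_1=0$,*
$$\mathbb E\|x_t-w_*\|_2^2\ge\tfrac1{16}\big(\mathbb E\|x_1\|_1\big)^2\qquad\text{for all }t\le T_1 .$$
*For $w_*=0$, no span method has a time constant below $T_1$.*

For a rounded Gaussian or uniform initialization, the right side is a constant fraction of the initialization variance.

**Proof Structure.** For small steps, rounding adds variance proportional to $\eta\|x\|_1\|x\|_2$, whereas the gradient removes about $2\eta\|x\|_2^2$. The model can therefore shrink only while it is nearly sparse. Rounding also increases a version of $\|x\|_1$ whose corner at zero is smoothed over $J$ powers of two, at a rate proportional to $\eta\|x\|_2/J$. The step size limits the useful $J$ to about $\log(1/\gamma)$. These two effects reinforce each other unless $J$ is of order $RP$. The following lemma makes the lower bound precise.

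**Lemma 1.** *In the setting of Theorem 4.1, let $R\ge C$ and $e^{-cRP}\le\gamma\le2/P^2$. There are $b>0$ and convex functions $V_\ell$, continuous in $\ell>0$, with $\|x\|_2\le V_\ell(x)\le(1+b)\|x\|_2$, such that*
$$\mathbb E[V_\ell(x_{t+1})\mid x_t]\ge V_\ell(x_t)+\eta\|x_t\|_2\quad\text{whenever}\quad 3\|x_t\|_2\le\ell\le12(1+b)^2\|x_t\|_2 .$$

**Remark 1.** The quantity $RP=4^{-m}d/n$ does not depend on $P$. While $P\log(2P)$ is well below it, adding clients leaves the order of the exponent unchanged. At small step sizes, usually at most one client changes a given coordinate, so the server has nothing to average. Once $P\log(2P)$ is well above $4^{-m}d/n$, the slowdown is at most polynomial in $P$.

**Remark 2.** There is no conflict with the theorem of [1], which assumes bounded gradients and allows a floor set by the largest spacing. Theorem 4.2 limits its extensions to least squares. Take $w_*=0$, fixed $m$ and $N\approx\sqrt d$. The error then stays large for $\exp(\Omega(d^{1/4}))$ rounds. Hence no bound can have both a floor that vanishes for representable optima and a round complexity polynomial in $d$.

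**Remark 3.** The message size is not the obstacle. Following [5, 6], let the server keep $w$ in full precision and broadcast $q=Q_{\rm det}(w)$. Clients return $Q_{\rm rand}(\nabla F_k(q))$, and the server steps along their average $g$. For $w_*=0$ we have $\mathbb Eg=q$ and $|q_i-w_i|\le|w_i|/8$. Also, (2) and Lemma 2(b) give $\mathbb E\|g\|_2^2\le4(d/N)\|q\|_2^2$. With $\eta=N/(8d)$ it follows that $\mathbb E\|w-\eta g\|_2^2\le(1-\eta)\|w\|_2^2$. The time constant is at most $8d/N$ for every $R$.

## 5 Conclusions and Future Work

Unbiased rounding does not by itself make model communication safe. On Gaussian linear regression, restarting from the rounded model is harmless up to dimension of order $4^mnP$ and becomes expensive quickly beyond it.

Our bounds concern expected squared error. Their constants are large and unoptimized, so they make no numerical prediction for the networks trained in [1]. For $U>1$, a gap remains between Theorem 4.2 and the rate attained with one step. Learned ranges, weight decay, Adam and the server-side optimization of [1] are outside our analysis.

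## References

1. B. Wang, A. Berg, D. A. E. Acar, C. Zhou. Towards federated learning with on-device training and communication in 8-bit floating point. arXiv:2407.02610, 2024.
2. A. Khaled, P. Richtárik. Gradient descent with compressed iterates. arXiv:1909.04716, 2019.
3. S. Chraibi et al. Distributed fixed point methods with compressed iterates. Preprint, 2019.
4. R. Dorfman, S. Vargaftik, Y. Ben-Itzhak, K. Y. Levy. DoCoFL: Downlink compression for cross-device federated learning. ICML, 2023.
5. A. Reisizadeh et al. FedPAQ: A communication-efficient federated learning method with periodic averaging and quantization. AISTATS, 2020.
6. C. Philippenko, A. Dieuleveut. Preserved central model for faster bidirectional compression in distributed settings. NeurIPS, 2021.
7. H. Li et al. Training quantized nets: A deeper understanding. NeurIPS, 2017.
8. G. Yang et al. SWALP: Stochastic weight averaging in low-precision training. ICML, 2019.
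9. Z. Li, C. De Sa. Dimension-free bounds for low-precision training. NeurIPS, 2019.
10. X. Tang, J. Li, D. Zou. A convergence analysis of adaptive optimizers under floating-point quantization. arXiv:2510.21314, 2025.
11. M. Nikdan, A. Zandieh, D. Alistarh, V. Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101, 2026.
12. S.-A. Xu, H. Li, J. Ma, Y. Cui. Beyond shadow weights: Quantization-aware training as quantized-endpoint descent. arXiv:2609.21834, 2026.
13. Z. Wang, M. W. Mahoney. Where, when, and how many bits? Scaling laws for SGD with stochastic rounding. arXiv:2610.41074, 2026.
14. On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives. arXiv:2612.06845, 2026.
15. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
16. M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
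17. S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

## A Quantization Function

Write $Q=Q_{\rm rand}$. For a differentiable convex function $\psi$, let
$$B_\psi(u,t)=\psi(u)-\psi(t)-\psi'(t)(u-t)\ge0 .$$

**Lemma 2.** *Let $x\in\mathbb F$ and $v\in\mathbb R$.*

*(a) Every $x'\in\mathbb F\setminus\{x\}$ satisfies $|x'-x|\ge\epsilon|x|/2$.*

*(b) We have $|Q(v)-v|\le\epsilon|v|$, $\ \mathbb E|Q(v)-x|=|v-x|$, and*
$$\operatorname{Var}Q(v)\le\min\{\epsilon|v||v-x|,\ \epsilon^2v^2/4\}.$$

*(c) For convex $\psi$, the function $\hat\psi(v)=\mathbb E\psi(Q(v))$ is convex and equals $\psi$ on $\mathbb F$. If a random vector $X$ has independent $\mathbb F$-valued coordinates, then $\mathbb Ef(X)\ge\mathbb Ef(Q(\mathbb EX))$ for every convex $f$.*

*Proof.* The spacing in $[2^e,2^{e+1}]$ is $\epsilon2^e$, which gives (a).

For (b), the case $v\in\mathbb F$ is trivial. Otherwise let $v_-<v<v_+$ be the adjacent grid points. Then $v_+-v_-\le\epsilon|v|$, and the variance is $(v-v_-)(v_+-v)$. Since $x\notin(v_-,v_+)$, the smaller factor is at most $|v-x|$, and $Q(v)-x$ does not change sign.

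For (c), $\hat\psi$ is the piecewise linear interpolant of $\psi$ on $\mathbb F$. In one dimension, $\mathbb E\psi(X)=\mathbb E\hat\psi(X)\ge\hat\psi(\mathbb EX)$. Apply this to one coordinate at a time. ∎

## B Lower Bound for Arbitrary Local Training

We begin with Theorem 4.2, whose proof is shorter. Put
$$p=96e/\sqrt R\le1,\qquad r=1+p,\qquad \psi(t)=|t|^r .$$

**Lemma 3.** *For real $u,t$ we have $B_\psi(u,t)\le2|u-t|^r$ and $|u|^r\le\frac8pB_\psi(u,t)+4|t|^r$. If $u,t\in\mathbb F$, then also*
$$B_\psi(u,t)\ge\frac p6\,\epsilon^{1-p}|u-t|^r .$$

*Proof.* The derivative $\psi'$ is $p$-Hölder with constant at most $2r$, which gives the first bound. Since $\psi''(s)\ge p|s|^{p-1}$, for $u\neq t$ we have
$$B_\psi(u,t)\ge\tfrac p2(u-t)^2\max(|u|,|t|)^{p-1}.$$
If $|u|\ge2|t|$, the right side is at least $\frac p8|u|^r$. Otherwise $|u|^r\le4|t|^r$. This gives the second bound. For distinct grid points, Lemma 2(a) gives $\max(|u|,|t|)\le3|u-t|/\epsilon$, and the third bound follows. ∎

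*Proof of Theorem 4.2.* Let $\Phi(x)=\frac1d\sum_iB_\psi(x_i,w_{*,i})$. Condition on the past and put
$$x=x_t,\qquad g=\psi'(x)-\psi'(w_*),\qquad H=\|x\|_r^r+\|w_*\|_r^r .$$
Since $2p\le r$, we have $\|g\|_2\le4H^{p/r}$. Write $z=\mathbb E[x_{t+1}-x\mid A]=A^\top\theta$. Lemma 3 and Jensen's inequality give
$$\mathbb E[\Phi(x_{t+1})\mid A]\ge\Phi(x)+\langle g,z\rangle+\frac p6\epsilon^{1-p}\|z\|_r^r.\tag{1}$$

Let $|\cdot|_2$ be the unnormalized Euclidean norm. We use Gaussian concentration [16]: an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Ls$ with probability at most $e^{-s^2/2}$.

Symmetrization and the contraction principle [16] give
$$\mathbb E\sup_{|\theta|_2=1}\big(\sqrt{2/\pi}-\|A^\top\theta\|_1\big)\le2\sqrt{N/d}.$$
This supremum is $d^{-1/2}$-Lipschitz in $A$, and $N/d=\epsilon^2/R$ is small. Hence, with probability at least $1-2e^{-N/2}$,
$$\|A^\top\theta\|_1\ge|\theta|_2/2\ \text{ for all }\theta,\qquad |Ag|_2\le2\sqrt{Nd}\,\|g\|_2 .$$

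On this event, $\langle g,z\rangle\ge-16\sqrt{N/d}\,H^{p/r}\|z\|_r$. If $H=0$, then (1) shows no decrease. Otherwise put $\zeta=\|z\|_r/H^{1/r}$. By the choice of $p$, the last two terms of (1) sum to at least
$$16\sqrt{N/d}\;H\zeta\,\big(e(\zeta/\epsilon)^p-1\big)\ \ge\ -16\,\frac Nd\sqrt R\,e^{-1/p}H ,$$
because the left side is negative only for $\zeta<\epsilon e^{-1/p}$. Off the event, we use only $\Phi(x_{t+1})\ge0$.

Put $\Phi_t=\mathbb E\Phi(x_t)$. Since $\mathbb Ex_1=0$, we have $\Phi_1=\mathbb E\|x_1\|_r^r+p\|w_*\|_r^r$. Lemma 3 then gives $H\le\frac8p(\Phi(x)+\Phi_1)$. Therefore
$$\Phi_{t+1}+\Phi_1\ge(1-\lambda)(\Phi_t+\Phi_1),\qquad \lambda=C\frac Nde^{-c\sqrt R}+2e^{-N/2}\le\frac12 .$$
For $t\le1/(4\lambda)$ this yields $\Phi_t\ge\Phi_1/2$. By Lemma 3, $\mathbb E\|x_t-w_*\|_r^r\ge\frac14\mathbb E\|x_1\|_r^r$. The first claim follows from Jensen's inequality, since $1\le r\le2$.

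If $w_*=0$, then $H=\Phi(x)$, so $\Phi_{t+1}\ge(1-\lambda)\Phi_t$ from any initial model. Thus $\mathbb E\|x_t\|_2^2\ge\Phi_t^{2/r}\ge e^{-4\lambda t}\|x_1\|_r^2$, which gives the second claim. ∎

## C Convergence Analysis of FP8FedAvg-UQ with One Local Step

### C.1 Moments of the Client Updates

Let $w_*=0$ and $U=1$. Fix a round and condition on $x=x_t\ne0$. Write
$$x'=x_{t+1},\quad\Delta=x'-x,\quad\sigma=\|x\|_2,\quad\sigma'=\|x'\|_2,\quad\delta=\eta\sigma\sqrt{d/n}.$$
Since $Q_{\rm det}(x)=x$, client $k$ moves by $z^k=-\frac\eta nA_k^\top A_kx$. Let $\bar z$ be the average of these moves. Given the data, $\Delta$ has independent coordinates and mean $\bar z$.

A direct computation gives
$$\mathbb Ez_i^k=-\eta x_i,\qquad\operatorname{Var}z_i^k=\frac{\eta^2}n(d\sigma^2+x_i^2)\in[\delta^2,2\delta^2].\tag{2}$$
Consequently,
$$\mathbb E\sigma'^2\ge\mathbb E\|x+\bar z\|_2^2=\Big(1-2\eta+\eta^2\frac{d+N+1}N\Big)\sigma^2.\tag{3}$$

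By Gaussian hypercontractivity [17], a polynomial $X$ of degree at most two in Gaussian variables satisfies $\|X\|_{L^4}\le3\|X\|_{L^2}$. Hölder's inequality then gives $\mathbb E|X|\ge\|X\|_{L^2}/9$. By Cauchy–Schwarz,
$$\mathbb E\big[|X|1_{\mathcal G}\big]\ge\|X\|_{L^2}/18\qquad\text{whenever }\Pr(\mathcal G^c)\le18^{-2}.\tag{4}$$

Both potentials below use the Huber function $h_\tau$. It equals $t^2/(2\tau)$ for $|t|\le\tau$ and $|t|-\tau/2$ otherwise. It is convex and 1-Lipschitz, and
$$|t|-\tau/2\le h_\tau(t)\le th_\tau'(t)\le|t| .$$

### C.2 Growth in a Single Communication Round

*Proof of Lemma 1.* Put
$$b=\frac{\sqrt{RP}}{576},\qquad\beta=\frac{\delta}{\epsilon\sigma}=\gamma\sqrt{P/R},\qquad x_0=12P\beta\sigma .$$
Then $\epsilon\delta=576\,\eta b\sigma$ and $\eta/\epsilon\le\beta$. The assumptions give $\eta\le1$, $P\beta\le1/20$ and $bx_0=\gamma P^2\sigma/48\le\sigma$.

*Step 1: how far the coordinates move.* Let $\mathcal G_k=\{\|z^k\|_2\le\sigma\}$ and $\mathcal G=\bigcap_k\mathcal G_k$. By (2) and Markov's inequality,
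$$\Pr(\mathcal G_k^c)\le3\epsilon^2\beta^2\le1/(324P).$$
We claim that $\mu_i=\mathbb E[|\Delta_i|1_{\mathcal G}]$ satisfies
$$\mu_i\ge\frac{\delta}{18\sqrt P}\ \text{ for all }i,\qquad\quad \mu_i\ge\frac\delta{36}\ \text{ if }|x_i|\ge x_0.\tag{5}$$

The first bound follows from $\mu_i\ge\mathbb E[|\bar z_i|1_{\mathcal G}]$, (2) and (4).

For the second, let $Y_k=Q(x_i+z_i^k)-x_i$ be the change uploaded by client $k$. By Lemma 2(a,b),
$$\Pr(Y_k\ne0)\le\frac{2\,\mathbb E|z_i^k|}{\epsilon|x_i|}\le2\beta+\frac{\sqrt2}{6P}.$$
Thus $\Pr(\{Y_k=0\}\cap\mathcal G_k)\ge1-1/(2P)$. Given the data and the uploads, the mean of $|\Delta_i|$ is $|\frac1P\sum_kY_k|$. Keeping only the outcomes with exactly one nonzero $Y_k$, we obtain
$$\mu_i\ge\mathbb E\big[|z^1_i|1_{\mathcal G_1}\big]\Big(1-\frac1{2P}\Big)^{P-1}\ge\frac\delta{36}.$$

*Step 2: growth of the Euclidean norm.* Let $\Delta_\perp$ be the part of $\Delta$ orthogonal to $x$. On $\mathcal G$ we have $\sigma'\le2(1+\epsilon)^2\sigma\le4\sigma$. Since $\sigma'^2-\langle x,x'\rangle^2/\sigma^2=\|\Delta_\perp\|_2^2$, it follows that
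$$\sigma'\ge\frac{\langle x,x'\rangle}\sigma+\frac{\|\Delta_\perp\|_2^2}{8\sigma}1_{\mathcal G}.$$
Put $u_i=x_i^2/(d\sigma^2)$, so that $\sum_iu_i=1$. Conditional independence gives
$$\mathbb E[\|\Delta_\perp\|_2^2\mid A]\ge\frac1d\sum_i(1-u_i)\,\mathbb E[\Delta_i^2\mid A]-\frac{\langle x,\bar z\rangle^2}{\sigma^2}.$$

By Lemma 2(a), $\Delta_i^2\ge\frac\epsilon2|x_i||\Delta_i|$. Also $\frac1d\sum_iu_i|x_i|\le\sigma/\sqrt d$. Finally, $-\langle x,\bar z\rangle$ has the law of $\eta\sigma^2\chi_N^2/N$, so its second moment is at most $3\eta^2\sigma^4$. Using (5) and $b\le\sqrt d/576$, we get
$$\mathbb E\sigma'\ge(1-\eta)\sigma+\eta b\Big(\|x\|_1-x_0-\frac\sigma{\sqrt d}\Big)-\frac38\eta^2\sigma\ \ge\ \sigma+\eta b\|x\|_1-3\eta\sigma.\tag{6}$$

*Step 3: a smoothed $\ell_1$ norm.* Define
$$J=\Big\lceil\log_2\frac{27(1+b)^2\sqrt P}\beta\Big\rceil,\qquad J_0=\big\lceil\log_2\big(864(1+b)^2P^{3/2}\big)\big\rceil,\qquad\tau_j=2^{-j}\ell .$$
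For $3\sigma\le\ell\le12(1+b)^2\sigma$, these choices give
$$\epsilon\tau_J\le\frac{8\delta}{18\sqrt P},\qquad 2^{J_0}\tau_J\ge4x_0.\tag{7}$$
For $0\le j\le J$, let $\omega_j=1$ if $j\le J-J_0$ and $\omega_j=\sqrt P$ otherwise. Put
$$W=\sum_j\omega_j,\qquad\psi=\frac1W\sum_j\omega_jh_{\tau_j},\qquad M_\ell(x)=\frac1d\sum_i\psi(x_i).$$
We have $W\le C\big(\log(2/\gamma)+\sqrt P\log(RP)\big)$. Hence $b^2\ge8W$, provided the constant $c$ in the lemma is small enough and $R$ is large enough.

If $|t|\le\tau/2$, then $h_\tau''=1/\tau$ within distance $\tau/2$ of $t$. Therefore
$$B_{h_\tau}(t+s,t)\ge\tfrac12h_{\tau/2}(s)\ge\tfrac14|s|\min\{2|s|/\tau,1\}.\tag{8}$$

Since $\ell\ge3\sigma$, at least half of the coordinates satisfy $|x_i|\le\ell/2$. For such a coordinate, let $j\le J$ be the largest index with $|x_i|\le\tau_j/2$. There are two cases.

- If $j<J$, then $|x_i|>\tau_j/4$, so a nonzero $\Delta_i$ has $|\Delta_i|\ge\epsilon\tau_j/8$. By (8), $\mathbb EB_{h_{\tau_j}}(x_i',x_i)\ge\epsilon\mu_i/16$. If also $j\le J-J_0$, then $|x_i|\ge x_0$ by (7).
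- If $j=J$, apply Jensen's inequality to the middle term of (8). With (5) and (7), this gives $\mathbb EB_{h_{\tau_J}}(x_i',x_i)\ge\epsilon\delta/(288\sqrt P)$.

In both cases, (5) and the choice of weights give
$$\omega_j\,\mathbb EB_{h_{\tau_j}}(x_i',x_i)\ge\epsilon\delta/576=\eta b\sigma .$$
The first-order change of $M_\ell$ has mean $-\eta\langle\psi'(x),x\rangle\ge-\eta\|x\|_1$. Thus
$$\mathbb EM_\ell(x')\ge M_\ell(x)-\eta\|x\|_1+\frac{\eta b\sigma}{2W}.\tag{9}$$

Set $V_\ell=\|\cdot\|_2+bM_\ell$. Adding $b$ times (9) to (6) cancels the $\|x\|_1$ terms. The remaining gain is $\eta\sigma\,(b^2/(2W)-3)\ge\eta\sigma$. ∎

### C.3 Contraction for Small Step Sizes

**Lemma 4.** *We always have $T_*\le\frac dn\,e^{C(1+RP)}$. If $R\le c\log(2P)$, then $T_*\le\frac dN\,e^{C(1+R)}$.*

*Proof.* We treat the two claims together, taking $\bar n=n$ in the first case and $\bar n=N$ in the second. In this proof put
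$$b=4\epsilon\sqrt{d/\bar n},\qquad\bar\gamma=e^{-C_0(1+b^2)},\qquad\eta=\bar\gamma\,\bar n/d,\qquad\nu=\eta\sqrt{d/\bar n}.$$
The large constant $C_0$ is chosen last, and the constants $C$ in Steps 1–4 do not depend on it. Note that
$$\nu^2=\eta\bar\gamma,\qquad\epsilon\nu=\eta b/4,\qquad\eta\le\nu,\qquad b^2\le d .$$
In the second case, take $c$ small in terms of $C_0$. Then $P\ge4R(1+R)/\bar\gamma^2$, and hence
$$\epsilon^2/\sqrt P\le\eta/2,\qquad\epsilon/\sqrt P\le\nu.\tag{10}$$

*Step 1: reduction to one rounding.* In the first case let $y=z^1$ and $Y=\frac1P\sum_k\|z^k\|_2$. In the second let $y=w_{t+1}-x$ and $Y=\|y\|_2$. In both cases $\mathbb Ey=-\eta x$, and every convex $\psi$ satisfies
$$\mathbb E\psi(x_i')\le\mathbb E\psi(Q(x_i+y_i)).\tag{11}$$
In the second case this is an equality. In the first, apply the convexity of $\hat\psi$ to the average of the uploads. Lemma 2(b) also gives
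$$\|\Delta\|_2\le\sigma+2Y,\qquad\mathbb E[\|\Delta\|_1\mid A]\le\mathbb E[Y\mid A].\tag{12}$$

We claim further that
$$\epsilon\,\mathbb E|y_i|\le\tfrac\eta2(|x_i|+b\sigma),\qquad\|y_i\|_{L^4}\le C\nu(\sigma+|x_i|).\tag{13}$$
In the first case this follows from (2) and hypercontractivity.

In the second case, $y_i-\bar z_i$ is an average of $P$ rounding errors. Given the data, they are independent, centered and bounded by $\epsilon|x_i+z_i^k|$. So the standard deviation of $y_i$ is at most $2\nu\sigma+\epsilon|x_i|/(2\sqrt P)$, and
$$\|y_i-\bar z_i\|_{L^4}\le C\epsilon P^{-1/2}\|x_i+z^1_i\|_{L^4}.$$
Now (13) follows from (10).

By Minkowski's inequality, both $\mathbb E\|y\|_2^4$ and $\mathbb EY^4$ are at most $C\nu^4\sigma^4$.

*Step 2: second and fourth moments.* By (11) and Lemma 2(b), $\mathbb E\Delta_i^2\le2\mathbb Ey_i^2+\epsilon|x_i|\mathbb E|y_i|$. For large $C_0$, (13) gives
$$\mathbb E\|\Delta\|_2^2\le\tfrac58\eta\sigma^2+\tfrac12\eta b\sigma\|x\|_1.\tag{14}$$
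Expanding the norm gives
$$\sigma'^4\le\sigma^4+4\sigma^2\langle x,\Delta\rangle+8\sigma^2\|\Delta\|_2^2+3\|\Delta\|_2^4 .$$
By (12), $\|\Delta\|_2^4\le4\sigma^2\|\Delta\|_2^2+256Y^4$. Hence
$$\mathbb E\sigma'^4\le\big(1+C\eta(1+b)\big)\sigma^4.\tag{15}$$

*Step 3: a smoothed $\ell_1$ norm.* Fix $\ell>0$ and an integer $J\geq1$. Put
$$\psi=\frac1J\sum_{j=0}^{J-1}h_{2^{-j}\ell},\qquad\tau=2^{1-J}\ell,\qquad M=\ell+\frac1d\sum_i\psi(x_i),$$
and define $M'$ in the same way from $x'$. Then $\|x\|_1\le M\le\sigma+\ell$ and $\psi''(t)\le2/(J\max\{|t|,\tau\})$.

We use this curvature bound first for the move to $x_i+y_i$, and then for the rounding together with Lemma 2(b). This gives
$$\mathbb E[\psi(Q(x_i+y_i))\mid y]\le\psi(x_i)+\psi'(x_i)y_i+\frac{y_i^2}\tau+\frac{2\epsilon|y_i|}J .$$
Since $t\psi'(t)\ge\psi(t)$, (11) and (13) imply
$$\mathbb EM'-M\le-\eta M+\eta\xi,\qquad\xi=\ell+\frac{Cb\sigma}J+\frac{C\bar\gamma\sigma^2}\tau.\tag{16}$$
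Also $|M'-M|\le\|\Delta\|_1$. Conditional independence and (12) give
$$\mathbb E(M'-M)^2\le\frac1d\,\mathbb E\|\Delta\|_2^2+C\eta\bar\gamma\sigma^2.\tag{17}$$

Let $Z=\sigma^2+b^2M^2$ and $Z'=\sigma'^2+b^2M'^2$. From (14), (16), (17) and $b^2\le d$,
$$\begin{aligned}\mathbb EZ'-Z&\le-2\eta\sigma^2+2\mathbb E\|\Delta\|_2^2-2\eta b^2M^2+2\eta b^2M\xi+C\eta\bar\gamma b^2\sigma^2\\&\le-\tfrac\eta2Z+2\eta b^2\xi^2+C\eta\bar\gamma b^2\sigma^2 .\end{aligned}$$
The second line uses $b\sigma M\le\sigma^2/4+b^2M^2$ and $2M\xi\le M^2/2+2\xi^2$.

Choose $J=\lceil C(1+b^2)\rceil$ with $C$ large. For large $C_0$, the positive terms proportional to $\sigma^2$ then total at most $\eta\sigma^2/4$. Thus
$$\mathbb EZ'\le(1-\eta/4)Z+\eta b^2\big(6\ell^2+C\bar\gamma^2\sigma^4/\tau^2\big).\tag{18}$$

*Step 4: one epoch.* Start from a model of norm $\sigma_1>0$. Set
$$\ell=\frac{\sigma_1}{20(1+b)},\qquad T_0=\Big\lceil\frac{8\log(4(1+b))}\eta\Big\rceil .$$
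Initially $Z\le4(1+b)^2\sigma_1^2$. We have $\tau\ge e^{-C(1+b^2)}\sigma_1$. By (15), $\mathbb E\|x_t\|_2^4\le e^{C(1+b^2)}\sigma_1^4$ for $t\le T_0+1$. Iterating (18) gives
$$\mathbb E\|x_{T_0+1}\|_2^2\le\Big(\frac14+\frac{24}{400}+\bar\gamma^2e^{C(1+b^2)}\Big)\sigma_1^2\le\frac{\sigma_1^2}2$$
once $C_0$ is large.

Neither $\eta$ nor $T_0$ depends on the starting model, and zero is absorbing. By the Markov property, the expected squared norm halves every $T_0$ rounds. By (15), it grows by a bounded factor in between. Hence $T_*\le T_0/\log2$, which gives both claims. ∎

### C.4 Proof of the Main Theorem

*Proof of Theorem 4.1.* The upper bounds follow from Lemma 4. In case (b), the extra factor $P$ is absorbed into $e^{CRP}$.

For the lower bounds, first note that the factor in (3) exceeds one if $\gamma\ge2$. It is always at least $\max\{1/2,1-2\eta\}\ge e^{-4\eta}$. So every time constant $T$ attained with step size $\eta$ satisfies
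$$T\ge\frac1{4\eta}=\frac d{4N\gamma}.\tag{19}$$
In particular $T_*\ge d/(8N)$, which settles the lower bound for bounded $R$. Assume from now on that $R\ge C$.

We next show that the conclusion of Lemma 1 forces exponential growth. Put $D=6(1+b)$ and
$$V(x)=\sup_{\ell>0}\big\{2D\ell\,V_\ell(x)-\ell^2\big\}.$$
Then $D^2\sigma^2\le V(x)\le D^2(1+b)^2\sigma^2$. For $x\ne0$ the supremum is attained. A maximizer satisfies $2D\ell(1+b)\sigma-\ell^2\ge D^2\sigma^2$, so it lies in $[3\sigma,12(1+b)^2\sigma]$. Using this same $\ell$ to bound $V(x')$ from below gives
$$\mathbb EV(x')\ge V(x)+2D\ell\eta\sigma\ge\big(1+\eta(1+b)^{-3}\big)V(x).$$
Hence $\mathbb E\|x_t\|_2^2$ grows exponentially from every nonzero model. This proves divergence for $\gamma\in[e^{-cRP},2/P^2]$.

Now apply Lemma 1 to a single client that holds all $N$ samples. The values of $R$ and $\gamma$ are unchanged, and this client's next model is $Q(x+\bar z)$. The resulting functions $V_\ell$ are convex. By Lemma 2(c), applied given the data, their one-round inequality therefore also holds for the algorithm with $P$ clients. This proves divergence for $\gamma\in[e^{-cR},2]$. Together with (19), it gives $T_*\ge\frac d{4N}e^{cR}$ and completes (a).

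If $R\ge C\log(2P)$, then $e^{-cR}\le2/P^2$, so the two intervals overlap. Every $\gamma\ge e^{-cRP}$ then diverges, and (19) gives $T_*\ge\frac d{4N}e^{cRP}$. Decreasing $c$ absorbs the factor four and completes (b). ∎
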